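# Estimation and Uniform Inference in High-Dimensional Additive Models without Sparsity under Gaussian Copula Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct uniform confidence bands for a nonparametric component $f_1$ of an additive model when neither the regression function nor the dependence among the $p$ covariates is sparse. The covariates have a Gaussian copula with unknown margins and an unknown well-conditioned correlation matrix. The density of $X_1$ is bounded above and below on $[0,1]$, $f_1$ is Hölder of order $\beta\ge1$ up to the boundary, and the other components need only have square-summable sup-norms. Errors may be heteroskedastic with four moments. If $p\ge n^3$ and $\log p\le n^a$ with $a<(\beta+1)/(2\beta+1)$, the minimax width on an interior interval is of order $n^{-\beta/(2\beta+1)}\sqrt{\log n}$. For $\log p=n^{a+o(1)}$ with larger $a<1$, it gains one factor $\log n$ each time $a$ passes one of an explicit sequence of thresholds. A multiplier bootstrap band has asymptotically exact coverage and attains this width up to an arbitrarily slowly growing factor. If the nuisance is instead an arbitrary bounded function and $p\ge n^3$, bands of vanishing width exist if and only if the bound on the latent $R^2$ of $X_1$ on the other covariates is below $1/2$.

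## 1 Introduction

The additive model
$$Y=\mu+f_1(X_1)+\dots+f_p(X_p)+\varepsilon,\qquad E[\varepsilon\mid X]=0,$$
is attractive because each component can be estimated as accurately as if the others were known. For fixed $p$, see Stone (1985) and Horowitz, Klemelä and Mammen (2006).

When $p$ exceeds the sample size $n$, the available confidence bands rest on two restrictions. The regression function must be sparse, so that it can be estimated. The dependence of $X_1$ on the other covariates must be sparse or weak, so that the estimation error can be removed by orthogonalization. Bach, Klaassen, Kueck and Spindler (2020) obtain sieve bands under both restrictions and argue that one of the second kind cannot be avoided. The Gaussian linear model supports this view: without sparsity in either equation, even one coefficient is out of reach (Cai and Guo, 2017; Bradic, Fan and Zhu, 2022).

The aim of this paper is to show that both restrictions can be dropped when the covariates have a well-conditioned Gaussian copula and $f_1$ is smooth on the compact support of $X_1$. Under the assumptions listed in the abstract, we obtain bands for the whole function $f_1$ without estimating the other components, and we determine their minimax width including the logarithmic factor. For $n^3\le p\le\exp(n^a)$ and $a<(\beta+1)/(2\beta+1)$, this width exceeds the univariate rate $(\log n/n)^{\beta/(2\beta+1)}$ of Stone (1982) only by the factor $(\log n)^{1/(4\beta+2)}$.

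We also treat the separable model $Y=\mu+f_1(X_1)+f_{-1}(X_{-1})+\varepsilon$ of Kozbur (2021) and Bach et al. (2020), assuming only that $f_{-1}$ is bounded. Here the strength of the dependence decides whether inference is possible, and the threshold is a latent $R^2$ of $1/2$.

The closest work on inference uses sparsity. Lu, Kolar and Liu (2020) combine it with a weak dependence condition. Gregory, Mammen and Wahl (2021) prove an oracle property when the regression and the auxiliary projections are approximately sparse. Guo and Zhang (2019) treat $f_1'(x_0)$, given a consistent nuisance estimator and a model for $X_1$ given $X_{-1}$. Scheidegger, Guo and Bühlmann (2023) estimate a sparse additive function under dense factor confounding. None of these papers requires a Gaussian copula, so their assumptions and ours are not nested. For other recent work on bands and on unknown dependent designs, see Kim and Choi (2026) and Ferrere, Gamboa and Loubes (2026).

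Several ingredients are borrowed. Hermite polynomials diagonalize additive models under a Gaussian copula (Lancaster, 1957; Guo and Zhang, 2022). Park and Gupta (2012) and Breitung, Mayer and Wied (2024) use a normal score as a control function in a linear regression. They assume that confounding takes this form. We derive a polynomial form for the part of the confounding that cannot be removed, and we separate it from a nonparametric $f_1$. The separation uses extreme observations, as in identification at infinity (Andrews and Schafgans, 1998). The threshold $1/2$ comes from the uncertainty principle of Hardy (1933).

### 1.1 Organization of the Paper

Section 2 explains the setting, Section 3 the estimator and Section 4 the main results. Section 5 proves them. Appendix A treats nuisance estimation, and Appendix B contains two general lemmas.

### 1.2 Notation

We observe $n$ independent copies of $(Y,X)$, and $E_n$ denotes the sample mean. Put $\ell=\log n$. The constants $c,C>0$ depend only on fixed parameters of the problem. Stochastic orders are uniform over the class under consideration, and $\tilde O_P(x_n)$ means $O_P(\ell^Cx_n)$. We abbreviate "with probability tending to one" by w.h.p. The entrywise power of a matrix is $A^{\circ k}$, and $e_1$ is the first unit vector. The standard normal density and distribution function are $\phi$ and $\Phi$, and $H_k$ are the orthonormal Hermite polynomials.

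## 2 Setting

### 2.1 Motivation and Illustration

Let $F_j$ be the distribution function of $X_j$, and suppose that the scores $Z_j=\Phi^{-1}(F_j(X_j))$ are jointly $N(0,\Sigma)$. Regressing $Y$ on $X_1$ alone gives
$$Y=\mu+f_1(X_1)+G(Z_1)+\eta,\qquad G(z)=E[f_{-1}(X_{-1})\mid Z_1=z],\qquad E[\eta\mid X_1]=0.\tag{2.1}$$
The task is to remove the confounding function $G$. In the additive model,
$$G=\sum_{k\ge1}G_kH_k,\qquad G_k=\sum_{j\ge2}\Sigma_{1j}^k\theta_{jk},\qquad \theta_{jk}=E[f_j(X_j)H_k(Z_j)].\tag{2.2}$$

Correlations below $\sqrt{\log p/n}$ cannot be detected, yet together they can contribute a constant to $G_1$. In $G_k$ they are raised to the power $k$, and their total contribution falls quickly with $k$. We should therefore be able to estimate $G$ up to a polynomial of low degree.

That polynomial can be found at the boundary. Let $X_1$ be uniform. Near zero, $f_1(x)$ is close to a polynomial in $x$, while every nonconstant polynomial in $\Phi^{-1}(x)$ diverges. On $[0,h]$ the score varies by about $1/\sqrt{\log(1/h)}$. Its coefficient can thus be estimated with error $\sqrt{\log(1/h)}\,\{h^\beta+(nh)^{-1/2}\}$, which suggests the rate $n^{-\beta/(2\beta+1)}\sqrt{\log n}$.

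### 2.2 Formal Setting

We consider
$$Y=\mu+f_1(X_1)+f_{-1}(X_{-1})+\varepsilon,\qquad E[\varepsilon\mid X]=0,\qquad Ef_1(X_1)=Ef_{-1}(X_{-1})=0,$$
and define $G$ and $\eta$ by (2.1). Fix a compact interval $I\subset(0,1)$ of positive length and $\alpha\in(0,1/2)$. A band $[\hat l,\hat u]$ is *honest* over a sequence of classes if
$$\liminf_{n}\inf_P P\big(\hat l(x)\le f_1(x)\le\hat u(x)\ \ \forall x\in I\big)\ge1-\alpha .$$
Its *width* is $\sup_I(\hat u-\hat l)$.

## 3 Estimation

### 3.1 Estimation and Algorithm

The inputs are the smoothness $\beta$, a number $\kappa>1$ bounding the eigenvalues of $\Sigma$ and $\Sigma^{-1}$, an exponent $a\in(0,1)$ with $\log p\le n^a$, and an undersmoothing factor $1\le\omega_n\le\ell$. Define
$$m=\Big\lfloor\frac{\beta}{(2\beta+1)(1-a)}\Big\rfloor,\qquad K=2m+2,\qquad q=\lceil\beta\rceil-1,\tag{3.1}$$
$$\lambda=\sqrt{\log(np)/n},\qquad\tau=\ell^2\lambda,\qquad\varrho=1-\frac1{2\kappa}.$$
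Let $k_0$ be the smallest integer above $K$ with $(k_0-2)(1-a)\ge1$ and $8\kappa\varrho^{k_0-2}\le1$.

In a sample or subsample of size $N$, the estimated scores are $\hat Z_j=\Phi^{-1}(\text{rank of }X_j/(N+1))$, with ranks computed in that sample. Its mean is written $E_N$. Undefined quantities, such as inverses of singular matrices, are set to zero.

**Algorithm 1.**

1. *High degrees.* In the full sample compute $\hat b_k=(E_n[YH_k(\hat Z_j)])_{j\le p}$ and $\tilde\Sigma=E_n[\hat Z\hat Z^T]$. Let $\hat\Sigma$ have unit diagonal and off-diagonal entries $\tilde\Sigma_{ij}1\{|\tilde\Sigma_{ij}|>2\tau\}$. For $k_0\le k\le\ell^2$ put
$$\hat G_k=\hat b_{1k}-e_1^T(\hat\Sigma^{\circ k})^{-1}\hat b_k .$$

2. *Intermediate degrees.* Take $T=\lceil\kappa^2\ell\rceil$ disjoint batches of size $\lfloor n/(2T)\rfloor$ from the first half of the sample. Start at $v_0=0$ and use a new batch for each update
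$$v_{t+1}=v_t-\kappa^{-1}\operatorname{soft}_{(2t+1)\tau}\big(E_N[\hat Z\hat Z^Tv_t]-e_1\big),$$
where $\operatorname{soft}_b(y)=\operatorname{sign}(y)(|y|-b)_+$ acts coordinatewise. In the second half let $\hat V=v_T^T\hat Z$ and $\hat\sigma^2=E_N[\hat V^2]$. For $K<k<k_0$ put
$$\hat G_k=\hat b_{1k}-\frac{\hat\sigma^kE_N[YH_k(\hat V/\hat\sigma)]}{(E_N[\hat V\hat Z_1])^k}.$$
Set $\hat G_{>K}=\sum_{K<k\le\ell^2}\hat G_kH_k$. In the full sample set $\tilde Y=Y-E_nY-\hat G_{>K}(\hat Z_1)$.

3. *Boundary regression.* Let $M=\lceil n^{2\beta/(2\beta+1)}/\omega_n^2\rceil$. The two *windows* consist of the observations with the $M$ smallest and the $M$ largest values of $X_1$. On their union, regress $\tilde Y$ on $H_1(\hat Z_1),\dots,H_K(\hat Z_1)$ and on a separate polynomial of degree $q$ in $X_1$ for each window. Let $\hat G_{\le K}$ be the fitted combination of $H_1,\dots,H_K$.

4. *Sieve regression.* Divide $I$ into $d=\lceil n^{1/(2\beta+1)}\rceil$ equal cells. In each cell, fit a polynomial of degree $q$ in $X_1$ to $\tilde Y-\hat G_{\le K}(\hat Z_1)$ by least squares. The result is $\hat f_1$.

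5. *Multiplier bootstrap.* Let $\hat\eta_i$ be the residual from Step 3 in the windows, the residual from Step 4 for other observations in $I$, and zero elsewhere. Repeat Steps 3 and 4 with $\xi_i\hat\eta_i$ in place of $\tilde Y_i$, where the $\xi_i$ are independent standard normal. Call the result $\hat{\mathcal G}$, and let $c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\sup_I|\hat{\mathcal G}|$. Report $\hat f_1\pm c_\alpha$.

### 3.2 Practical Considerations

The estimator is computable in time polynomial in $n$ and $p$. Step 1 uses covariance thresholding (Bickel and Levina, 2008). Step 2 uses iterative soft thresholding (Daubechies, Defrise and De Mol, 2004) to meet a population version of the constraint in Cai, Liu and Luo (2011) and Javanmard and Montanari (2014). Step 5 is the bootstrap of Chernozhukov, Chetverikov and Kato (2013) and repeats only univariate regressions.

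The results below are asymptotic, and some remainders vanish only logarithmically. We make no claim about small samples or about adaptation to $\beta$.

## 4 Main Results

Fix $\beta\ge1$, $B\ge2$, $\kappa>1$ and $\bar R\in[0,1)$.

**Assumption A.1.**

(i) $X_1$ takes values in $[0,1]$ and has a density between $1/B$ and $B$.

(ii) On $[0,1]$, $\|f_1^{(l)}\|_\infty\le B$ for $l\le q$, and $|f_1^{(q)}(x)-f_1^{(q)}(y)|\le B|x-y|^{\beta-q}$.

(iii) $|\mu|\le B$, $E[\varepsilon^2\mid X]\ge B^{-2}$ and $E[\varepsilon^4\mid X]\le B^4$.

**Assumption A.2.**

(i) The $F_j$ are continuous and $Z\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

(ii) $f_{-1}=\sum_{j\ge2}f_j$ with centered measurable $f_j$ satisfying $\sum_{j\ge2}\|f_j\|_\infty^2\le B^2$.

Let $\mathcal P_n$ be the class of laws satisfying A.1 and A.2. All components may be nonzero, the nuisance components may be discontinuous, and $\Sigma$ and $\Sigma^{-1}$ may both be dense. For B-spline expansions, A.2(ii) follows from a bound on the Euclidean norm of the coefficients. Bach et al. (2020) impose such a bound in addition to sparsity. Put
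$$r_n=n^{-\beta/(2\beta+1)}(\log n)^{m+1/2}.$$

**Theorem 1.** *Let $\log p\le n^a$ with $a\in(0,1)$, and let $m$ be given by (3.1). Uniformly over $\mathcal P_n$,*
$$\sup_{x\in I}|\hat f_1(x)-f_1(x)|=O_P(\omega_nr_n),\qquad c_\alpha=O_P(\omega_nr_n).$$
*If $\omega_n\to\infty$, then uniformly over $\mathcal P_n$,*
$$P\big(|\hat f_1(x)-f_1(x)|\le c_\alpha\ \ \forall x\in I\big)\to1-\alpha .$$

In particular, for $\omega_n=1$ and a large enough constant $C$, the band $\hat f_1\pm Cr_n$ is honest.

**Theorem 2.** *Let $m\ge0$ be an integer and $p\ge n^3$. If $m\ge1$, assume also that $\log p\ge n^a$ for some $a<1$ with $m(1-a)<\beta/(2\beta+1)$. There is $c>0$ such that every honest band over $\mathcal P_n$ and every estimator $\check f$ satisfy*
$$\liminf_n\sup_{\mathcal P_n}P(\text{width}\ge cr_n)\ge\tfrac12-\alpha,\qquad\liminf_n\sup_{\mathcal P_n}P\Big(\sup_I|\check f-f_1|\ge cr_n\Big)\ge\tfrac14 .$$

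**Comment 4.1.** Define the thresholds $a_j=1-\beta/\{j(2\beta+1)\}$, $j\ge1$. If $n^3\le p\le\exp(n^a)$ with $a<a_1$, the minimax width is of order $n^{-\beta/(2\beta+1)}\sqrt{\log n}$. If $\log p=n^{a+o(1)}$ with $a_m<a<a_{m+1}$, it is of order $r_n$. At the thresholds themselves our bounds differ by one factor $\log n$.

For $\beta=2$, the width $n^{-2/5}\sqrt{\log n}$ holds for every $a<3/5$. The corresponding sparse example in Bach et al. (2020) allows $\log p=o(n^{2/15})$.

We now drop additivity of the nuisance.

**Assumption A.3.** $\|f_{-1}\|_\infty\le B$ and $Z_1=RW+\sqrt{1-R^2}\,\xi$ with $0\le R\le\bar R$. Here $W$ is an unknown function of $X_{-1}$, $\xi$ is independent of $X_{-1}$, and both are standard normal.

Under a Gaussian copula, $R^2$ is the squared multiple correlation of $Z_1$ with the other scores. Let $\mathcal P_n'$ be the class of laws satisfying A.1 and A.3.

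**Theorem 3.**

(a) *If $\bar R^2<1/2$, there are $\vartheta>0$ and an estimator $\tilde f_1$ such that $\sup_{[0,1]}|\tilde f_1-f_1|\le n^{-\vartheta}$ w.h.p., uniformly over $\mathcal P'_n$ and for any $p$.*

(b) *If $\bar R^2\ge1/2$ and $p\ge n^3$, there is $c>0$ such that every honest band over $\mathcal P_n'$ satisfies $\liminf_n\sup_PP(\text{width}\ge c)\ge\frac12-\alpha$.*

**Comment 4.2.** The estimator in (a) uses only $(Y,X_1)$, so $X_{-1}$ may be unobserved. We do not determine the best exponent $\vartheta$. The designs used in (b) satisfy A.2(i) with $\kappa=4$, so additivity is essential in Theorem 1.

The copula assumption cannot be exchanged for the usual bounds on the joint density.

**Proposition 1.** *Replace A.2(i) by the condition that $X$ has a density between $1/2$ and $3/2$ on $[0,1]^p$. If $p\ge n^3$, the conclusion of Theorem 3(b) holds for the resulting class, even if all components are linear.*

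All three lower bounds use the fact that A.1 lets the law of the error depend on $X_1$.

## 5 Proofs

For $z=\Phi^{-1}(u)$ and $\bar u=\min(u,1-u)$, we use the standard bounds
$$\phi(z)\ge c\bar u(1+|z|),\qquad e^{z^2/2}\le1/\bar u .\tag{5.1}$$
Given $h\in(0,1/2)$, put $\zeta=-\Phi^{-1}(h)$ and $s(z)=(z^2-\zeta^2)/2$. Since $\Phi(-z)e^{z^2/2}$ is decreasing,
$$|s(\Phi^{-1}(u))|\le|\log(u/h)|\qquad(0<u\le1/2).\tag{5.2}$$
Define polynomials $g_1,\dots,g_K$ with mean zero under $N(0,1)$ by
$$g_{2l+1}'(z)=\zeta s(z)^l,\qquad g_{2l+2}'(z)=zs(z)^l,\qquad l=0,\dots,m.$$
They span the same space as $H_1,\dots,H_K$. As $\zeta\to\infty$, uniformly on compact sets,
$$g_{K-1}(z)=(-\tfrac12)^m\zeta^{2m+1}z+O(\zeta^{2m}),\qquad g_k(z)=O(\zeta^{2m})\quad(k\ne K-1).\tag{5.3}$$

### Proof of Theorem 1

It suffices to argue along an arbitrary sequence of laws in $\mathcal P_n$. Order the observations so that the values of $X_1$ are $x_1<\dots<x_n$. Write
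$$U_i=F_1(x_i),\qquad u_i=\frac i{n+1},\qquad z_i=\Phi^{-1}(U_i),\qquad\hat z_i=\Phi^{-1}(u_i).$$
Given the $x_i$, the errors $\eta_i$ are independent and centered. By Lemma 1 their variances are at least $B^{-2}$ and their fourth moments are bounded.

Take $h=M/(n+1)$, so that $\zeta^2\asymp\ell$, and put
$$\delta_n=\zeta^{2m+1}M^{-1/2}\asymp\omega_nr_n,\qquad L_i=(1+\log(M/i))^{m+1}.$$
We repeatedly use that $M^{-1}\sum_{i\le M}L_i^4(M/i)^b\le C$ for fixed $b<1$. Bounds are written for the lower window. They hold for the upper window with $i$ counted from the top.

**Step 1: the boundary design.** Neither the residuals nor $\hat G_{\le K}$ change if we use the following regressors:

- in each window, the powers $0,\dots,q$ of $x_i/h$ or $(1-x_i)/h$;
- the differences $g_k(\hat z_i)-g_k(\pm\zeta)$, with the minus sign in the lower window and the plus sign in the upper one.

Collect them in a vector $\pi_i$. With $s_i=s(\hat z_i)$, the differences for $k=2l+2$ and $k=2l+1$ equal
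$$\frac{s_i^{l+1}}{l+1}\qquad\text{and}\qquad\pm\int_0^{s_i}y^l(1+2y/\zeta^2)^{-1/2}dy .$$
By (5.2), $0\le s_i\le\log(M/i)$. Since $\Phi(-z)\sim\phi(z)/z$, we also have $s_{\lceil Mu\rceil}\to\log(1/u)$ for each $u\in(0,1]$.

Chebyshev's inequality and monotonicity give $\max_{i\le M}|U_i/h-i/M|=o_P(1)$. Hence $x_i/h=Q_-(i/M)+o_P(1)$ uniformly in $i\le M$, where $Q_-(u)=F_1^{-1}(hu)/h$. Define $Q_+$ in the same way at the upper end. Both functions vanish at zero and have difference quotients in $[1/B,B]$. Such functions form a compact subset of $C[0,1]$.

By dominated convergence, $\Gamma_n=M^{-1}\sum\pi_i\pi_i^T$ differs by $o_P(1)$ from the matrix of the quadratic form
$$\sum_\pm\int_0^1\Big\{A_\pm(Q_\pm(u))+\sum_{l=0}^m(t_{2l+2}\pm t_{2l+1})\frac{\log^{l+1}(1/u)}{l+1}\Big\}^2du .$$
Its arguments are $t\in\mathbb R^K$ and two polynomials $A_\pm$ of degree at most $q$. If the form vanishes, letting $u\to0$ shows that $t=0$, and then $A_\pm=0$. By continuity and compactness, the eigenvalues of $\Gamma_n$ lie in $[c,C]$ w.h.p.

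Since $\|\pi_i\|_2\le CL_i$ w.h.p., each fitted coefficient is a weighted sum of the responses with
$$|w_i|\le CL_i/M,\qquad\sum w_i^2\asymp M^{-1},\qquad\sum w_i^4\le CM^{-3}.\tag{5.4}$$
The weights depend only on the $x_i$.

**Step 2: the boundary estimate.** Split (2.2) as $G=G_{\le K}+G_{>K}$. In each window, $\tilde Y_i$ equals a polynomial of degree $q$ in $x_i$ plus $G_{\le K}(\hat z_i)+\eta_i+\Delta_i$. By Taylor's theorem and the Lipschitz bound of Lemma 1, w.h.p.
$$|\Delta_i|\le Ch^\beta+C|z_i-\hat z_i|+|(\hat G_{>K}-G_{>K})(\hat z_i)| .$$
The three terms are bounded as follows.

- We have $h^\beta\le C\omega_n^{-1}M^{-1/2}$.
- W.h.p. $U_M\le2h$, and then (5.1) gives $|z_i-\hat z_i|\le C\zeta^{-1}|\log(U_i/u_i)|$. The logarithm has second moment at most $C/i$ by Lemma 2(a).
- By Theorem 4 and (5.1), the last term is at most $\Xi_n(\lambda^K+n^{-1/2}u_i^{-\nu})$, where $\Xi_n=\tilde O_P(1)$ and $\nu<1/2$.

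Since $(m+1)(1-a)>\beta/(2\beta+1)$, both $\lambda^K$ and $n^{-1/2}h^{-\nu}$ are $O(n^{-c}M^{-1/2})$. Summing over the windows gives
$$\frac1M\sum L_i|\Delta_i|=O_P\big((\omega_n^{-1}+\zeta^{-1})M^{-1/2}\big),\qquad\sum\Delta_i^2=O_P(1).\tag{5.5}$$

By (5.4) and (5.5), every coefficient has error $O_P(M^{-1/2})$. Let $w_i$ now be the weights for the coefficient of $g_{K-1}$, and put
$$\Theta_n=(-\tfrac12)^m\zeta^{2m+1}\sum w_i\eta_i,\qquad\epsilon_n=(\omega_n^{-1}+\zeta^{-1})\delta_n .$$
Let $\hat G=\hat G_{\le K}+\hat G_{>K}$. From (5.3) and Theorem 4, uniformly on compact sets,
$$\hat G(z)-G(z)=\Theta_nz+O_P(\epsilon_n).\tag{5.6}$$
The conditional standard deviation $\sigma_n$ of $\Theta_n$ satisfies $\sigma_n\asymp\delta_n$ w.h.p. By (5.4) and Lyapunov's theorem, $\Theta_n/\sigma_n$ converges in law to $N(0,1)$.

**Step 3: the sieve regression.** By Bernstein's inequality, w.h.p. every cell contains of order $n/d$ observations and has a well-conditioned Gram matrix of rescaled monomials. The coefficients of the fit in a cell are therefore weighted sums with weights bounded by $Cd/n$. Thus the smoother is bounded in the sup-norm, and it reproduces polynomials of degree $q$.

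Applied to the $\eta_i$, the smoother has sup-norm $O_P(\sqrt{d\ell/n})$. To see this, truncate at $n^{1/4}\ell$, which w.h.p. changes no observation and shifts each mean by $O(n^{-3/4})$. Bernstein's inequality for the $(q+1)d$ coefficients then gives the bound $C(\sqrt{d\ell/n}+dn^{-3/4}\ell^2)$. The first term dominates because $d\le2n^{1/3}$.

Both $\sqrt{d\ell/n}$ and the bias $O(d^{-\beta})$ are $O(\delta_n/\omega_n)$. Moreover, $E_nY-\mu=O_P(n^{-1/2})$, and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\max_{x_i\in I}|\hat z_i-z_i|=O_P(n^{-1/2})$. The function $z(x)=\Phi^{-1}(F_1(x))$ is bounded and Lipschitz on $I$. Hence (5.6) yields
$$\sup_{x\in I}\big|\hat f_1(x)-f_1(x)+\Theta_nz(x)\big|=O_P(\epsilon_n).\tag{5.7}$$
This proves the rate of $\hat f_1$.

**Step 4: the bootstrap.** The boundary regression has a fixed number of regressors, so (5.5) gives $\sum(\hat\eta_i-\eta_i)^2=O_P(1)$ over the windows. With (5.4) and Chebyshev's inequality, the weights of each coefficient satisfy
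$$\sum w_i^2\hat\eta_i^2=(1+o_P(1))\sum w_i^2E[\eta_i^2\mid x_i].$$

In a cell of $I$, compare the least squares fit with a Taylor polynomial of $f_1$. This gives $\sum\hat\eta_i^2\le2\sum\eta_i^2+o_P(n/d)$, uniformly over cells. Chebyshev's inequality and a union bound show that $\sum\eta_i^2\le Cn/d$ in all cells w.h.p., since $d^2/n\to0$. By the Gaussian maximal inequality, the smoother applied to $\xi_i\hat\eta_i$ is $O_P(\sqrt{d\ell/n})$.

Using (5.3) once more, we obtain
$$\sup_{x\in I}|\hat{\mathcal G}(x)+\Theta_n^*z(x)|=O_P(\epsilon_n),$$
where, given the data, $\Theta_n^*$ is centered normal with variance $(1+o_P(1))\sigma_n^2$. Hence $c_\alpha=O_P(\delta_n)$.

If $\omega_n\to\infty$, then $\epsilon_n=o(\delta_n)$. By A.1(i), $z_I=\sup_I|z(x)|$ lies in $[c,C]$. Therefore
$$\frac{c_\alpha}{z_I\sigma_n}=\Phi^{-1}(1-\alpha/2)+o_P(1),\qquad\frac{\sup_I|\hat f_1-f_1|}{z_I\sigma_n}=\frac{|\Theta_n|}{\sigma_n}+o_P(1).$$
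The coverage tends to $1-\alpha$. ∎

### Proof of Theorem 2

We construct a law $P_0$ with $f_1=0$ and laws $P_S$ with a common component $f_1$. The total variation distance between $P_0^n$ and the average of the $P_S^n$ will eventually be at most $\frac12-\alpha$. Under $P_0$, an honest band then contains both $0$ and $f_1$ with probability at least $\frac12-\alpha-o(1)$. Likewise, every estimator errs by at least $\frac12\sup_I|f_1|$ with probability at least $\frac14$ under one of these laws.

**Step 1: the component.** All margins are uniform. Take $h=n^{-1/(2\beta+1)}$, $K=2m+2$ and $\delta=c_0h^\beta$ for a small constant $c_0$. Let $G^*=\delta g_{K-1}$, an odd polynomial.

By induction on $l\ge1$, with $z=\Phi^{-1}(x)$,
$$\frac{d^l}{dx^l}G^*(\Phi^{-1}(x))=\delta\zeta\phi(z)^{-l}\sum_{i=0}^ms(z)^iA_{il}(z),$$
where the polynomials $A_{il}$ have degree at most $l-1$ and do not depend on $\zeta$. Since $\zeta\le|z|+\sqrt{2|s(z)|}$, (5.1) and (5.2) give
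$$\Big|\frac{d^l}{dx^l}G^*(\Phi^{-1}(x))\Big|\le C\delta x^{-l}(1+|\log(x/h)|)^{m+1},\qquad0<x\le1/2.\tag{5.8}$$

Let $\upsilon$ be a smooth function with values in $[0,1]$, equal to $0$ below $1/2$ and to $1$ above $1$. Define
$$f_1(x)=-\int_{1/2}^x\upsilon(y/h)\,\upsilon((1-y)/h)\,\frac{d}{dy}G^*(\Phi^{-1}(y))\,dy .$$
This function is antisymmetric about $1/2$, hence centered. By (5.8), $\|f_1^{(l)}\|_\infty\le C\delta h^{-l}$ for $1\le l\le q+1$. Considering $|x-y|\le h$ and $|x-y|>h$ separately shows that A.1(ii) holds for small $c_0$.

On $[h,1-h]$ we have $f_1=-G^*\circ\Phi^{-1}$, so $\sup_I|f_1|\ge cc_0r_n$ by (5.3). On $(0,h)$, (5.8) bounds $|f_1+G^*\circ\Phi^{-1}|$ by $C\delta(1+\log(h/x))^{m+2}$. Thus
$$\int_0^1(f_1+G^*\circ\Phi^{-1})^2\le C\delta^2h=Cc_0^2/n.\tag{5.9}$$

**Step 2: the confounders.** If $m=0$, let $N=n$. Otherwise let $N=\lceil n^{1-a'}\rceil$, where $a'<a$ still satisfies $m(1-a')<\beta/(2\beta+1)$. In both cases $N^2e^{2n/N}=o(p)$. Put $\rho_0=\min(1-1/\kappa,1/4)$ and $\rho=\rho_0/\sqrt N$. Fix an integer $k_2\ge K$ with $N^{-k_2/2}\le1/n$.

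Polynomials are dense in $L^2[0,1]$, so there are polynomials $\psi_k$ with
$$\int_0^1\psi_k\,(H_l\circ\Phi^{-1})=1\{k=l\}\qquad(0\le k,l\le k_2).$$
With $G_k^*$ the Hermite coefficients of $G^*$, put
$$\psi=\sum_{k=1}^{2m+1}\frac{G_k^*}{N\rho^k}\psi_k .$$
Then $\sqrt N\|\psi\|_\infty\le C\delta\zeta^{2m+1}N^m\to0$.

For $S\subset\{2,\dots,p\}$ of size $N$, define $P_S$ by $X_j=\Phi(Z_j)$ and
$$Z_1=\rho\sum_{j\in S}Z_j+\sqrt{1-\rho_0^2}\,\xi,\qquad Y=f_1(X_1)+\sum_{j\in S}\psi(X_j)+\varepsilon,$$
where $Z_2,\dots,Z_p,\xi,\varepsilon$ are independent standard normal. The eigenvalues of $\Sigma$ are $1$ and $1\pm\rho_0$, so $P_S\in\mathcal P_n$ for large $n$. By (2.2), $G$ and $G^*$ have the same Hermite coefficients up to degree $k_2$, and
$$\big(E[(G-G^*)^2(Z_1)]\big)^{1/2}\le N\rho^{k_2+1}\|\psi\|_\infty\le1/n.\tag{5.10}$$

**Step 3: comparison with a null law.** Let $Q$ keep the laws of $(Y,X_1)$ and $X_{-1}$ under $P_S$ but make them independent. Apply Lemma 3 with $\Lambda(x)=(\rho\Phi^{-1}(x)/\sqrt{1-\rho_0^2},\,\psi(x))$. It shows that the average of the $P_S^n$ is within $o(1)$ of $Q^n$ in total variation.

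Obtain $P_0$ from $Q$ by subtracting $f_1(X_1)+G(Z_1)$ from $Y$. Under $P_0$ the covariates are independent and all components vanish. The error has conditional variance at least one. By Lemma 1, its conditional fourth moment is at most $3+o(1)$. Hence $P_0\in\mathcal P_n$.

The laws of $(Y,X_1)$ under $Q$ and $P_0$ are marginals of two normal regressions on $Z$ with unit variance, whose means differ by $f_1(X_1)+G(Z_1)$. By (5.9) and (5.10),
$$\mathrm{KL}(Q^n,P_0^n)\le\tfrac n2E[(f_1(X_1)+G(Z_1))^2]\le Cc_0^2+o(1).$$
Pinsker's inequality and a small $c_0$ complete the proof. ∎

### Proof of Theorem 3

(a) Put $\gamma=\bar R^2/(1-\bar R^2)<1$. Given $Z_1=z$, the variable $W$ is $N(Rz,1-R^2)$, and $G(z)$ is the integral of the bounded function $E[f_{-1}\mid W=w]$ against this law. Hence $G$ extends to an entire function with
$$|G(x+iy)|\le Be^{\gamma y^2/2}.$$
Let $\mathcal H$ be the class of entire functions that satisfy this bound and are real on $\mathbb R$. Let $\mathcal F$ be the class of $B^2$-Lipschitz functions on $[0,1]$ bounded by $2B$. Then
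$$J(z)=E[Y\mid Z_1=z]=\varphi(\Phi(z))+G(z),\qquad\varphi=\mu+f_1\circ F_1^{-1}\in\mathcal F .$$
By Cauchy's estimate, $J$ is Lipschitz on $\mathbb R$.

Order the sample as in the proof of Theorem 1 and let $A=\Phi^{-1}(1-n^{-1/8})$. For $|z|\le A$, let $\hat J(z)$ be the average of the $Y_i$ with $|u_i-\Phi(z)|\le n^{-1/4}$. These are at least $n^{3/4}$ consecutive observations. By the DKW inequality and (5.1), w.h.p. they all satisfy $|z_i-z|\le Cn^{-1/8}$. By Kolmogorov's inequality, w.h.p. all partial sums of the $\eta_i$ are bounded by $n^{5/8}$. Thus $\sup_{|z|\le A}|\hat J-J|\le Cn^{-1/8}$ w.h.p.

Choose $(\hat\varphi,\tilde G)$ from a countable dense subset of $\mathcal F\times\mathcal H$ to minimize $\sup_{[-A,A]}|\hat J-\hat\varphi\circ\Phi-\tilde G|$ up to $1/n$. With $D=\tilde G-G$, w.h.p.
$$|(\hat\varphi-\varphi)(\Phi(x))+D(x)|\le Cn^{-1/8}\le Ce^{-A^2/2},\qquad|x|\le A.\tag{5.11}$$
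For $t\in[0,1]$, let $\Psi(z)=D(z+t)-D(z)$. Then $|\Psi(x+iy)|\le4Be^{\gamma y^2/2}$. For real $|x|\le A-1$, (5.11) gives
$$|\Psi(x)|\le2B^2\{\Phi(x+1)-\Phi(x)\}+Ce^{-A^2/2}\le Ce^{-\gamma'x^2/2},$$
where $\gamma'=(1+\gamma)/2\in(\gamma,1)$.

Since $A^2\asymp\ell$, Lemma 4 gives $|\Psi|\le Cn^{-c}$ on $[-cA,cA]$, uniformly in $t$. So $D$ oscillates by at most $CAn^{-c}$ on this interval. By (5.11), a bound of the same form holds for $\hat\varphi-\varphi$ on $[\Phi(-cA),\Phi(cA)]$. The two remaining pieces of $[0,1]$ have polynomially small length, and $\hat\varphi-\varphi$ is Lipschitz. Its oscillation on $[0,1]$ is therefore $O(n^{-c})$.

Finally, $f_1=\varphi\circ F_1-\int_0^1\varphi$. With $\hat F_1$ the empirical distribution function, the estimator $\tilde f_1=\hat\varphi\circ\hat F_1-\int_0^1\hat\varphi$ has the stated accuracy.

(b) Let $N=n$. For $|S|=N$, define $P_S$ by $X_j=\Phi(Z_j)$ and
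$$W=N^{-1/2}\sum_{j\in S}Z_j,\qquad Z_1=\frac{W+\xi}{\sqrt2},\qquad Y=-\frac{2X_1-1}4+\frac{\operatorname{sign}(W)}4+\varepsilon,$$
with independent standard normal $Z_2,\dots,Z_p,\xi,\varepsilon$. Here $R^2=1/2$ and $P(W>0\mid Z_1)=\Phi(Z_1)=X_1$, so $E[Y\mid X_1]=0$. The law $Q$ of Lemma 3 therefore has $f_1=f_{-1}=0$. It belongs to $\mathcal P_n'$, since its error has conditional $L^4$-norm at most $3^{1/4}+\frac12<2$.

We check the condition of Lemma 3(a). If $|S_0|\le N/2$, data processing through $W$ gives
$$\mathcal I(S_0)\le(1-|S_0|/N)^{-1}\le e^{2|S_0|/N}.$$
Otherwise we use $\mathcal I(S_0)\le\mathcal I(S)$. Given $Z_1$, the response is a mixture of two unit-variance normal laws whose means differ by $1/2$. By convexity of the $\chi^2$-divergence, integrating over $Y$ contributes at most $e^{1/4}$ to $\mathcal I(S)$. The pair $(W,Z_1)$ contributes $(1-R^2)^{-1}=2$. Hence $\mathcal I(S_0)\le2e^{1/4}<e\le e^{2|S_0|/N}$.

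Since $N^2=o(p)$, Lemma 3 applies. The argument at the start of the proof of Theorem 2 gives the claim. ∎

### Proof of Proposition 1

Let $X_2,\dots,X_p$ be independent uniform, let $|S|=N=n$, and put $V=\sum_{j\in S}(X_j-\frac12)/(2\sqrt N)$. Draw $X_1$ from the density $1+(x-\frac12)\operatorname{sign}(V+\xi)$ and let
$$Y=-(X_1-\tfrac12)E[V\operatorname{sign}(V+\xi)]+V+\varepsilon,$$
with independent standard normal $\xi$ and $\varepsilon$. The density of $X$ lies in $[\frac12,\frac32]$, $X_1$ is uniform, and $E[Y\mid X_1]=0$. By the central limit theorem, the slope of $f_1$ converges to a nonzero limit.

Lemma 3(b) applies because $(Y,X_1)$ is generated from $(V+\xi,V+\varepsilon)$. Under $Q$ all components vanish, and A.1(iii) holds because $EV^4\le3/48^2$. We conclude as before. ∎

## Appendix A: Uniform nuisance function estimation

This appendix assumes A.1 and A.2. We use the following known facts.

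**(F1)** For standard normal variables that are jointly normal with correlation $\rho$, $E[H_k(V)\mid V']=\rho^kH_k(V')$.

**(F2)** $H_k'=\sqrt kH_{k-1}$, and $|H_k(z)|\le e^{z^2/4}$ (Indritz, 1961). Under $N(0,1)$, $\|H_k\|_r\le(r-1)^{k/2}$ for $r\ge2$ (Nelson, 1973). Mehler's formula gives
$$\sum_k\varrho^kH_k(z)^2=(1-\varrho^2)^{-1/2}e^{\nu z^2},\qquad\nu=\frac\varrho{1+\varrho}<\frac12 .$$

**(F3)** The eigenvalues of $\Sigma^{\circ k}$ lie in $[1/\kappa,\kappa]$ for all $k\ge1$ (Guo and Zhang, 2022, Lemma 2). A.2(i) also implies $\sum_j\Sigma_{ij}^2\le\kappa$, and $|\Sigma_{ij}|\le1-1/\kappa$ for $i\ne j$.

**(F4)** If a Gaussian vector $V$ has covariance $\Gamma\preceq r\operatorname{diag}(\Gamma)$, then $E\prod_j\varphi_j(V_j)\le\prod_j(E\varphi_j(V_j)^r)^{1/r}$ for nonnegative measurable $\varphi_j$ (Chen, Dafnis and Paouris, 2015, Theorem 1).

By (F1), formula (2.2) holds, and the vector $b_k=(E[YH_k(Z_j)])_j$ satisfies
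$$b_k=\Sigma^{\circ k}\theta_k,\qquad G_k=b_{1k}-\theta_{1k},\qquad k\ge1.$$
Here $\|\theta_k\|_2\le2B$ and $|G_k|\le C\varrho^k$. In particular, the series (2.2) converges locally uniformly.

**Lemma 1.** *We have $|G'|\le\kappa B$. Both $f_{-1}(X_{-1})$ and, given $X_1$, $f_{-1}(X_{-1})-G(Z_1)$ are sub-Gaussian with variance proxy $\kappa^2\sum_{j\ge2}\|f_j\|_\infty^2$. Moreover, $E[\eta^2\mid X_1]\ge B^{-2}$ and $E[\eta^4\mid X_1]\le C$.*

*Proof.* Each $f_j(X_j)$ is almost surely a function of $Z_j$. Differentiating the conditional normal density gives
$$|G'|\le\sum_{j\ge2}|\Sigma_{1j}|(1-\Sigma_{1j}^2)^{-1/2}\|f_j\|_\infty\le\kappa B.$$
The covariance $\Gamma$ of $Z_{-1}$, with or without conditioning on $Z_1$, has largest eigenvalue at most $\kappa$ and diagonal entries at least $1/\kappa$. Apply (F4) with $r=\kappa^2$ and then Hoeffding's lemma to each factor. This gives the sub-Gaussian bounds. Finally, $\eta$ is the sum of $\varepsilon$ and $f_{-1}-G(Z_1)$, which are uncorrelated given $X_1$. ∎

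**Lemma 2.** *In a subsample of size $2\le N\le n$, put $D=\hat Z-Z$. Let $U_{(i)}$ be uniform order statistics and $u_i=i/(N+1)$.*

(a) *$E\log^2(U_{(i)}/u_i)\le C/i$ and $E|(U_{(i)}/u_i)^{-1/2}-1|\le C/\sqrt i$.*

(b) *$E\,E_N[(v^TD)^2]\le C\|v\|_2^2\,\ell/N$ for every fixed $v$.*

(c) *$E\,E_N|H_k(\hat Z_j)-H_k(Z_j)|\le C\ell\sqrt{k/N}$ for all $j,k$.*

(d) *$\max_jE_N[D_j^2]\le C\log(np)/N$ with probability at least $1-1/n$.*

*Proof.* (a) Let $V=U_{(i)}/u_i$. For $i\ge2$, beta moments give $EV=1$ and $EV^{-1}\le i/(i-1)$, so $E(V^{1/2}-V^{-1/2})^2\le1/(i-1)$. Both $|\log V|$ and $|V^{-1/2}-1|$ are at most $|V^{1/2}-V^{-1/2}|$. For $i=1$, use that $V$ has mean one and density at most one.

(b) By (5.1), $(\Phi^{-1})'(u)\le C\{u^{-1}+(1-u)^{-1}\}$. Applying (a) at both ends gives $E\,E_N[D_j^2]\le C\ell/N$.

For a given observation, $D_j$ is an odd function of the $j$th column of the latent data, and it is the same function for every $j$. Expand it in products of Hermite polynomials, with coefficients $t_\iota$ indexed by multi-indices $\iota\ne0$. By (F1) and (F3),
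$$E(v^TD)^2=\sum_\iota t_\iota^2\,v^T\Sigma^{\circ|\iota|}v\le\kappa\|v\|_2^2ED_1^2 .$$

(c) By (F2) and (5.1), $|(H_k\circ\Phi^{-1})'(u)|\le C\sqrt k\{u^{-3/2}+(1-u)^{-3/2}\}$. Integrate between $u_i$ and $U_{(i)}$ and use (a). The expectation is at most $C\sqrt k\,N^{-1}\sum_i(iu_i)^{-1/2}\le C\ell\sqrt{k/N}$.

(d) Sorting is a contraction in the Euclidean norm, so $(E_N[D_j^2])^{1/2}$ is an $N^{-1/2}$-Lipschitz function of the $j$th column. Combine Gaussian concentration with (b). This argument also appears in the preprint arXiv:2612.30003. ∎

**Theorem 4.** *Let $\log p\le n^a$ with $a\in(0,1)$. There are random variables $\Xi_n=\tilde O_P(1)$ such that, for all $|z|\le\sqrt{2\log(n+1)}$,*
$$|\hat G_{>K}(z)-G_{>K}(z)|\le\Xi_n\big(\lambda^K+n^{-1/2}e^{\nu z^2/2}\big).$$

*Proof.* **Step 1: moments.** By (5.1), $E_N[\hat Z_j^2]\le C$. We use the decomposition
$$\hat Z_j\,v^T\hat Z-Z_j\,v^TZ=D_j\,v^TZ+\hat Z_j\,v^TD.\tag{A.1}$$
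Take $v$ to be a coordinate vector. Bernstein's inequality, the Cauchy–Schwarz inequality and Lemma 2 give $\max_{ij}|\tilde\Sigma_{ij}-\Sigma_{ij}|\le\tau$ w.h.p., and $E|\tilde\Sigma_{ij}-\Sigma_{ij}|\le C\sqrt{\ell/n}$.

Let $\mathcal E$ be the event that the first bound holds and $|f_{-1}|\le\ell$ at all observations. It depends only on the covariates and holds w.h.p. On $\mathcal E$, $E[|Y|\mid X]\le C\ell$ at every observation. By Hölder's inequality, Lemma 1 and (F2),
$$E[Y^2H_k(Z_j)^2]\le C+C\|f_{-1}\|_{2k+2}^2\|H_k\|_{2+2/k}^2\le Ck .$$
Together with Lemma 2(c), this gives
$$E\big[|\hat b_{jk}-b_{jk}|1_{\mathcal E}\big]\le C\ell^2\sqrt{k/n}\qquad\text{for all }j\text{ and }k\ge1.\tag{A.2}$$

**Step 2: degrees $k\ge k_0$.** Define the deterministic matrix $\bar\Sigma$ by $\bar\Sigma_{ii}=0$ and $\bar\Sigma_{ij}=\min(2|\Sigma_{ij}|,\varrho)$. On $\mathcal E$ and for large $n$, it dominates the off-diagonal entries of $\Sigma$ and $\hat\Sigma$ in absolute value.

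For $k\ge2$, the row sums of $\bar\Sigma^{\circ k}$ are at most $4\kappa\varrho^{k-2}$, and this is at most $1/2$ for $k\ge k_0$. So $\Omega_k=\sum_{t\ge1}(\bar\Sigma^{\circ k})^t$ has row sums at most $C\varrho^k$. By the Neumann series, $\Omega_k$ dominates $(\hat\Sigma^{\circ k})^{-1}-\mathrm{Id}$ entrywise on $\mathcal E$.

For $k_0\le k\le\ell^2$,
$$\hat G_k-G_k=e_1^T\{\mathrm{Id}-(\hat\Sigma^{\circ k})^{-1}\}(\hat b_k-b_k)+e_1^T(\hat\Sigma^{\circ k})^{-1}(\hat\Sigma^{\circ k}-\Sigma^{\circ k})\theta_k .$$
Treating retained and deleted entries separately, on $\mathcal E$ we have
$$|\hat\Sigma_{ij}^k-\Sigma_{ij}^k|\le k\bar\Sigma_{ij}^{k-1}|\tilde\Sigma_{ij}-\Sigma_{ij}|+\Sigma_{ij}^2(3\tau)^{k-2}.$$
The expected row sums of the right side are at most $Ck\varrho^k\sqrt{\ell/n}+\kappa(3\tau)^{k-2}$. By the choice of $k_0$, this is at most $\varrho^k\ell^Cn^{-1/2}$.

Since $\Omega_k$ is deterministic and $\|\theta_k\|_\infty\le B$, (A.2) gives $E[|\hat G_k-G_k|1_{\mathcal E}]\le\varrho^k\ell^Cn^{-1/2}$. For $k>\ell^2$, set $\hat G_k=0$ and use $|G_k|\le C\varrho^k$. We obtain
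$$\sum_{k\ge k_0}\varrho^{-k/2}|\hat G_k-G_k|=\tilde O_P(n^{-1/2}).$$
Mehler's formula gives $\varrho^{k/2}|H_k(z)|\le Ce^{\nu z^2/2}$, so these degrees obey the claimed bound.

**Step 3: the iteration.** Fix $v$ with $\|v\|_2\le\kappa$ and a batch of size $N\asymp n/\ell$. By Lemma 2(b) and Markov's inequality, $E_N[(v^TD)^2]\le\ell^3/N$ with probability at least $1-C\ell^{-2}$. With (A.1), Lemma 2(d) and Bernstein's inequality, we get
$$\|E_N[\hat Z\hat Z^Tv]-\Sigma v\|_\infty\le C\ell^{3/2}\lambda\le\tau\tag{A.3}$$
with probability at least $1-C\ell^{-2}$.

We claim that, as long as (A.3) has held at all earlier iterates,
$$\Sigma v_t-e_1=y_t+y_t',\qquad\|y_t\|_\infty\le2t\tau,\qquad\|y_t'\|_2\le(1-\kappa^{-2})^t,\qquad\|v_t\|_2\le\kappa .$$
For $t=0$, take $y_0=0$ and $y_0'=-e_1$.

For the induction step, let $\hat y$ be the thresholded vector in the update. The vector being thresholded is within $(2t+1)\tau$ of $y_t'$ in every coordinate. Hence $|\hat y|\le|y_t'|$ coordinatewise, and $\|\Sigma v_t-e_1-\hat y\|_\infty\le(2t+2)\tau$. The required decomposition is
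$$\Sigma v_{t+1}-e_1=(\Sigma v_t-e_1-\hat y)+(\mathrm{Id}-\Sigma/\kappa)\hat y .$$
Also, $\|v_{t+1}\|_2\le\kappa^{-1}\sum_{i\le t}(1-\kappa^{-2})^i\le\kappa$. This proves the claim.

Each batch is independent of the current iterate, and $T\ell^{-2}\to0$. Thus w.h.p. $v=v_T$ satisfies
$$\|v\|_2\le\kappa,\qquad\|\Sigma v-e_1\|_\infty\le C\ell\tau .$$

**Step 4: degrees $K<k<k_0$.** Condition on such a $v$. Put $V=v^TZ$ and $\sigma^2=v^T\Sigma v$. Then $(\Sigma v)_1\to1$, so $c\le\sigma\le C$. By (F1),
$$\frac{\sigma^kE[YH_k(V/\sigma)]}{(E[VZ_1])^k}-\theta_{1k}=\sum_{j\ge2}\theta_{jk}\frac{(\Sigma v)_j^k}{(\Sigma v)_1^k}.$$
The right side is at most $C(\ell\tau)^{k-1}\|\Sigma v\|_2\|\theta_k\|_2\le\ell^C\lambda^K$ in absolute value.

The function $\sigma^kH_k(w/\sigma)$ is a polynomial in $w$ and $\sigma^2$. The ratio in Algorithm 1 is therefore a smooth function of $E_N[Y\hat V^l]$ for $l\le k$, $E_N[\hat V^2]$ and $E_N[\hat V\hat Z_1]$.

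By Lemma 2(b), $E_N[(\hat V-V)^2]=O_P(\ell/n)$. In particular, the sample maxima of $|V|$ and $|\hat V|$ are $O_P(\sqrt\ell)$. By the Cauchy–Schwarz and Chebyshev inequalities, each of these sample moments differs by $\tilde O_P(n^{-1/2})$ from the population moment with $V$ and $Z_1$.

With (A.2), we obtain $\hat G_k-G_k=\tilde O_P(\lambda^K+n^{-1/2})$. There are finitely many such degrees, and $|H_k(z)|\le\ell^C$ on the stated range. ∎

## Appendix B: Two general lemmas

The first lemma is a version of the second moment method used by Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017).

Let $X_2,\dots,X_p$ be independent uniform. For $|S|=N$, let $P_S$ draw $(Y,X_1)$ from a fixed conditional density that depends only on $X_S$, and does so symmetrically. Let $Q$ be the product of the laws of $(Y,X_1)$ and $X_{-1}$. For $S_0\subset S$, let $\mathcal I(S_0)$ be one plus the $\chi^2$-divergence of the law of $(Y,X_1,X_{S_0})$ under $P_S$ from its law under $Q$.

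**Lemma 3.**

(a) *If $\mathcal I(S_0)\le e^{2|S_0|/N}$ for all $S_0$ and $N^2e^{2n/N}=o(p)$, the total variation distance between $Q^n$ and the average of the $P_S^n$ tends to zero.*

(b) *Suppose that $(Y,X_1)$ is generated, possibly with independent randomization, from $\sum_{j\in S}\Lambda(X_j)$ plus an independent standard normal vector in $\mathbb R^2$. If both coordinates of $\Lambda(X_j)$ are centered and sub-Gaussian with variance proxy at most $1/(8N)$, then $\mathcal I(S_0)\le e^{2|S_0|/N}$.*

*Proof.* (a) Let $L_S=dP_S/dQ$. Under $Q$ and given $(Y,X_1,X_{S\cap S'})$, the variables $L_S$ and $L_{S'}$ are independent. Their common conditional mean is the likelihood ratio of $(Y,X_1,X_{S\cap S'})$. Hence $E_Q[L_SL_{S'}]=\mathcal I(S\cap S')$.

For independent uniformly chosen $S$ and $S'$, one plus the $\chi^2$-divergence of the mixture is therefore at most
$$Ee^{2n|S\cap S'|/N}\le\Big(1+\frac{Ne^{2n/N}}{p-1}\Big)^N\to1 .$$
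The inequality compares sampling without and with replacement (Hoeffding, 1963, Theorem 4).

(b) Let $V=\sum_{j\in S_0}\Lambda(X_j)$. Its coordinates have variance proxy $b=|S_0|/(8N)\le1/8$. Write $\phi_2$ for the standard normal density on $\mathbb R^2$. Jensen's inequality gives $E\phi_2(y-V)\ge\phi_2(y)e^{-b}$. By data processing and the Cauchy–Schwarz inequality,
$$\mathcal I(S_0)\le\int\frac{E\phi_2(y-V)^2}{E\phi_2(y-V)}\,dy\le e^bEe^{\|V\|_2^2}\le e^b(1-4b)^{-1/2}\le e^{5b}.\qquad∎$$

The second lemma is a local, quantitative form of Hardy's theorem. Its proof adapts the classical Phragmén–Lindelöf argument.

**Lemma 4.** *Let $0\le\gamma<\gamma'$. There is $c>0$ with the following property for every $A>0$. If $\Psi$ is entire, $|\Psi(x+iy)|\le e^{\gamma y^2/2}$ everywhere, and $|\Psi(x)|\le e^{-\gamma'x^2/2}$ on $[-A,A]$, then $|\Psi(x)|\le e^{-cA^2}$ on $[-cA,cA]$.*

*Proof.* The function $v(w)=A^{-2}\log|\Psi(Aw)e^{\gamma'A^2w^2/2}|$ is subharmonic. It is nonpositive on $[-1,1]$, and
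$$v(re^{it})\le r^2\Upsilon(t),\qquad\Upsilon(t)=\tfrac12\{\gamma'\cos^2t-(\gamma'-\gamma)\sin^2t\}.$$
Let $t_0\in(0,\pi/2)$ be the zero of $\Upsilon$, and choose $b$ with $2<b<\pi/t_0$.

On the sector $\{0\le t\le t_0,\ r\le1\}$, $v$ is nonpositive on both straight sides and at most $\gamma'/2$ on the arc. The harmonic function $r^b\cos(b(t-t_0/2))$ is at least $cr^b$ there. The maximum principle gives $v\le Cr^b$ on this sector, and likewise on its three mirror images. In all other directions, $v\le r^2\Upsilon\le0$.

For $|w|\le r/2$, the Poisson kernel of the circle of radius $r$ lies between $1/3$ and $3$. Therefore
$$v(w)\le3Cr^b-\frac{r^2}{6\pi}\int_0^{2\pi}\max(-\Upsilon(t),0)\,dt .$$
Since $b>2$, the right side is a negative constant for a small fixed $r$. For real $w$ we have $|\Psi(Aw)|\le e^{A^2v(w)}$, which proves the claim. ∎
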